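# BRIDGE: Minimax Identification of Arbitrary Linear Systems under Non-Gaussian Martingale Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every linear dynamical system can be identified from one trajectory at the minimax rate, even when the noise is neither Gaussian nor independent. The noise may be any sub-Gaussian martingale difference sequence whose conditional covariance is a fixed, unknown multiple of the identity. It may be discrete, and its law may be chosen adaptively. We assume nothing about the spectrum of the transition matrix. For a $d\times d$ matrix of bounded norm, our estimator (BRIDGE: **B**oundary **R**egression for **ID**entification under **GE**neral noise) has operator norm error $O(\sqrt{d/T}+d\log d/T)$, which is optimal once $T\ge d\log^2 d$. This includes the explosive systems on which least squares is inconsistent. The main tool is a self-normalized inequality with no log-determinant, no condition number and no dependence on the horizon. The same inequality gives Markov parameter estimates for unstable, partially observed systems driven in open loop by non-Gaussian inputs.

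## 1 Introduction

Estimating a linear system $x_t=Ax_{t-1}+\sigma\varepsilon_t$ from a single trajectory is a basic task in time series analysis, control and reinforcement learning. Many systems of interest are not stable, and their noise is seldom Gaussian. Since Lai and Wei (1983), the standard way to avoid distributional assumptions has been to model the noise as a martingale difference sequence.

The finite-sample theory rests mostly on least squares and on self-normalized martingale bounds (Abbasi-Yadkori et al., 2011). These bounds pay for the log-determinant of the Gram matrix, which has two consequences. When the spectral radius $\rho(A)$ is at most one, the log-determinant can be of order $d^2$ or more, while the known lower bound on the sample size is linear in $d$ (Simchowitz et al., 2018). When $\rho(A)>1$, it grows linearly in $T$. Least squares can then be inconsistent unless $A$ is *regular*, meaning that each explosive eigenvalue has a one-dimensional eigenspace (Sarkar and Rakhlin, 2019). This leaves open whether roughly $d$ samples suffice for every system under general noise.

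### 1.1 Contributions

We answer this question affirmatively. We cut the trajectory into short windows and regress the interior of each window on its two boundary states. This removes the growth of the trajectory, and $A$ can be read from the inverse covariance of the residuals (Theorem 4.1).

The population residuals are uncorrelated with the boundary states. For Gaussian noise they are therefore independent of them, but in general this fails completely. If $A=3I$ and the noise consists of random signs, the boundary states *determine* the residuals. Our main technical result (Theorem 3.1) shows that zero correlation is nevertheless enough. Its proof uses a Hanson–Wright inequality for martingale differences and a covering bound that does not depend on conditioning.

We then apply Theorem 3.1 to partially observed systems with any spectral radius, non-Gaussian inputs and arbitrary oblivious disturbances (Theorem 5.1). The proofs are in the appendices.

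### 1.2 Related Work

Table 1 lists the closest bounds. Faradonbeh et al. (2018) also treat regular unstable systems. The inconsistency of least squares was studied by Nielsen (2008) and Phillips and Magdalinos (2013).

**Table 1: Samples sufficient for error $\epsilon$, at bounded $\|A\|$ and constant confidence**

| Work | Spectrum | Noise | Samples |
|---|---|---|---|
| Jedra and Proutiere (2020) | $\rho(A)<1$ | independent coordinates | $d/\epsilon^2+d(\sum_t\lVert A^t\rVert)^2$ |
| Simchowitz et al. (2018) | $\rho(A)\le1$ | Gaussian | $(d\log d+\text{log-determinant})/\epsilon^2$ |
| Sarkar and Rakhlin (2019) | regular | i.i.d. coordinates, bounded density | depends on the Jordan decomposition |
| Theorem 4.1 | any | martingale | $d/\epsilon^2+d\log(2d)/\epsilon$ |

For partial observations, Simchowitz et al. (2019) and Bakshi et al. (2023) learn a filter that cancels the hidden state, assuming $\rho(A)\le1$. We use their filtering idea. Al-Tawaha et al. (2026) treat unstable plants under a stabilizing controller. Tsiamis et al. (2023) survey the area and its open problems.

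Conditioning on alternate sites goes back to the coding method of Besag (1974). The Hanson–Wright inequality for independent coordinates is classical (see Rudelson and Vershynin, 2013). Our martingale version splits a triangular matrix by the outer function method from interpolation theory (see Pisier, 1992). Our covering bound adapts the tensor power argument for nearly orthogonal vectors (see Alon, 2009).

## 2 Preliminaries: Martingale Noise

Table 2 fixes the notation. Throughout, $0<\delta\le1/2$.

**Table 2: Notation**

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F,\ \lVert\cdot\rVert_*$ | operator, Frobenius and nuclear norms |
| $\Pi_Z$ | orthogonal projection onto the column space of $Z$ |
| $\lesssim$ | inequality up to a factor depending only on $K$ |
| $c_0$ | a sufficiently large constant depending only on $K$ |

### 2.1 Isotropic Sequences

A sequence $\xi_i\in\mathbb R^q$ adapted to a filtration $(\mathcal F_i)$ is *$K$-isotropic* if, almost surely,
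$$
\mathbb E[\xi_i\xi_i^\top\mid\mathcal F_{i-1}]=I,\qquad 
\mathbb E[e^{\langle v,\xi_i\rangle}\mid\mathcal F_{i-1}]\le e^{K^2\|v\|^2/2}\quad\text{for all }v.
$$
These conditions force zero conditional mean and $K\ge1$. They are preserved by grouping consecutive terms into blocks, and by applying a fixed matrix with orthonormal rows.

### 2.2 Standard Bounds

We use three known facts. First, let $\xi$ stack $\xi_1,\dots,\xi_n$, and let $S$ be a fixed symmetric matrix. The tail bound of Hsu et al. (2012), applied to $|S|$, gives with probability at least $1-e^{-t}$
$$
|\xi^\top S\xi|\le K^2(2\|S\|_*+3t\|S\|).\tag{1}
$$
Second, let $v$ stack predictable vectors $v_i$, and fix $\theta>0$. The exponential supermartingale gives, with probability at least $1-2e^{-t}$,
$$
|\langle v,\xi\rangle|\le t/\theta+K^2\theta\|v\|^2/2.\tag{2}
$$
Third, suppose martingale differences have conditional sub-exponential norms bounded by constants $\nu_i$. By Bernstein's inequality, their sum is $O(\sqrt t\|\nu\|_2+t\|\nu\|_\infty)$ with probability at least $1-2e^{-t}$. Applying this on a $1/4$-net of the sphere shows that, for $n\ge q+\log(1/\delta)$, with probability at least $1-\delta$,
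$$
\Big\|\frac1n\sum_{i=1}^n\xi_i\xi_i^\top-I\Big\|\lesssim\sqrt{\frac{q+\log(1/\delta)}n}.\tag{3}
$$

## 3 An Inequality for Uncorrelated Regressors

In this section we assume the following.

- **G1)** The sequence $\xi_1,\dots,\xi_n\in\mathbb R^q$ is $K$-isotropic.
- **G2)** The regressors $z_i\in\mathbb R^p$ satisfy
$$s_i=\mathsf As_{i-1}+\mathsf B\xi_i,\qquad z_i=\mu_i+\mathsf Cs_{i-1}+\mathsf D\xi_i,$$
where $s_0=0\in\mathbb R^d$. The four matrices and the offsets $\mu_i$ are deterministic and otherwise arbitrary.
- **G3)** The instruments are $g_i=\Gamma\xi_i$, where $\Gamma\Gamma^\top=I$, $\mathsf B\Gamma^\top=0$ and $\mathsf D\Gamma^\top=0$.

By G3, every instrument is uncorrelated with every regressor, past or future. Let $Z$ and $G$ have rows $z_i^\top$ and $g_i^\top$.

**Theorem 3.1.** *Assume G1–G3 and let $\bar d\ge\max(d,p,q)$. For every $n$, with probability at least $1-\delta$,*
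$$
\|\Pi_ZG\|^2\lesssim\bar d\log(2\bar d)+\log(1/\delta).
$$

*Remark 1:* When $Z$ has full column rank, the left side equals the self-normalized quantity $\|(Z^\top Z)^{-1/2}Z^\top G\|^2$. The right side does not involve $n$, the offsets or the system matrices.

*Remark 2:* For independent Gaussian noise, $G$ is independent of $Z$ and the bound is classical, without the factor $\log(2\bar d)$. In general, a net over the coefficient vectors $b$ would be too large, because $Z$ can have condition number exponential in $n$. We instead cover a family of projections indexed by $b$.

## 4 Fully Observed Systems

We observe $x_0,\dots,x_T\in\mathbb R^d$ and assume the following.

- **F1)** $x_t=Ax_{t-1}+\sigma\varepsilon_t$, where $A$ and $\sigma>0$ are unknown and $x_0$ is any fixed vector.
- **F2)** The sequence $(\varepsilon_t)$ is $K$-isotropic.

Assumption F2 includes the noise models in Table 1. Any nonsingular conditional covariance that is constant and known up to scale reduces to F2 by whitening.

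> **Algorithm 1: BRIDGE**
>
> 1. Set $n=\lfloor T/3\rfloor$. For $i\le n$, let row $i$ of $Z$ be $(x_{3i-3}^\top,x_{3i}^\top)$, and let row $i$ of $Y$ be $(x_{3i-2}^\top,x_{3i-1}^\top)$.
> 2. Set $S=Y^\top(I-\Pi_Z)Y/n$.
> 3. Let $X$ have rows $x_0^\top,\dots,x_{T-1}^\top$, and let $X_+$ have rows $x_1^\top,\dots,x_T^\top$. Set $\hat\sigma^2=\|(I-\Pi_X)X_+\|^2/T$.
> 4. Return $\hat A=-\hat\sigma^2[S^{-1}]_{21}$, where $[\cdot]_{21}$ is the lower left $d\times d$ block. If $S$ is singular, return $0$.

The algorithm has no tuning parameters. Step 3 uses the operator norm because least squares may underestimate the noise in some directions. We show that it cannot do so in all of them.

**Theorem 4.1.** *Assume F1–F2 and $T\ge c_0(d\log(2d)+\log(1/\delta))$. For every $A\in\mathbb R^{d\times d}$, with probability at least $1-\delta$,*
$$
\|\hat A-A\|\lesssim(1+\|A\|)^2\left(\sqrt{\frac{d+\log(1/\delta)}T}+\frac{d\log(2d)}T\right).
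$$

*Remark 1:* Simchowitz et al. (2018) prove the following lower bound for $d\ge2$, $\delta<1/4$ and $\epsilon$ below an absolute constant. Under standard Gaussian noise, every estimator needs $\Omega((d+\log(1/\delta))/\epsilon^2)$ samples to attain error $\epsilon$ with probability $1-\delta$ on all matrices $O/2$ with $O$ orthogonal. Hence, for each fixed $M\ge1/2$, Theorem 4.1 is minimax optimal over $\|A\|\le M$ once $T\ge d\log^2(2d)$.

*Remark 2:* The theorem also gives a test for the cointegrating rank, which is the rank of $A-I$. Let $\epsilon$ be the error bound above, and suppose that all nonzero singular values of $A-I$ exceed $2\epsilon$. By Weyl's inequality, the rank is the number of singular values of $\hat A-I$ that exceed $\epsilon$. The order of integration need not be known.

## 5 Partially Observed Systems

Now consider
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,
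$$
with $x_t\in\mathbb R^d$. We observe only $u_t\in\mathbb R^{d_u}$ and $y_t\in\mathbb R^{d_y}$, for $0\le t<T$. The target is the matrix of the first $k$ Markov parameters, $\Theta=[CA^{k-2}B,\dots,CB,D]$.

Fix an integer $\ell\ge1$. Let $\mathcal O$ stack $C,CA,\dots,CA^{\ell-1}$, and put $\mathcal C_j=[A^{j-1}B,\dots,B]$. We assume the following.

- **P1)** The inputs are $K$-isotropic. Independent random signs are an example.
- **P2)** The initial state and the disturbances $w_t,v_t$ are deterministic. By conditioning, they may also be arbitrary random variables that are jointly independent of the inputs.
- **P3)** There are matrices $F_*$ and $R$ with $F_*\mathcal O=CA^{\ell+k-1}$ and $\mathcal C_\ell R=A^\ell\mathcal C_k$.

By the Cayley–Hamilton theorem, P3 holds for every system when $\ell\ge d$.

> **Algorithm 2: BRIDGE with inputs**
>
> 1. Set $h=2\ell+k$, $n=\lfloor T/h\rfloor$, $\bar d=d+h(d_u+d_y)$ and $\lambda=\bar d\log(2\bar d)+\log(1/\delta)$.
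> 2. Cut the data into $n$ windows of length $h$. Split the inputs of window $i$ into consecutive groups $u_i^-,u_i^0,u_i^+$ of lengths $\ell,k,\ell$. Let $y_i^-$ stack its first $\ell$ outputs, and let $y_i^0$ be its $(\ell+k)$-th output.
> 3. Form the matrices $U^0,U^+,Y^-,Y^0$ with these rows, and set $U=[U^0,U^+]$.
> 4. Let $(\hat F,\hat\Theta)$ minimize $\|(\lambda I+UU^\top)^{1/2}(Y^0-Y^-F^\top-U^0\Theta'^\top)\|_F$ over $(F,\Theta')$. Return $\hat\Theta$.

Define
$$
E=Y^0-Y^-F_*^\top-U^0\Theta^\top,\qquad \sigma_e=\|E\|/\sqrt n,\qquad\kappa=(1+\|R\|^2)^{1/2}.
$$
The filter $F_*$ cancels the state, so row $i$ of $E$ is a fixed linear function of $u_i^-$ and of the disturbances in window $i$. In particular, if the inputs and disturbances are bounded, then $\sigma_e$ is bounded uniformly in $T$.

**Theorem 5.1.** *Assume P1–P3 and $n\ge c_0\kappa^2\lambda$. With probability at least $1-\delta$,*
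$$
\|\hat\Theta-\Theta\|\lesssim\kappa\,\sigma_e\sqrt{\lambda/n}.
$$

*Remark 1:* No stability, regularity or knowledge of the disturbance covariance is required. The factors $\kappa$ and $\sigma_e$ can be large for poorly controllable or poorly observable systems.

## 6 Conclusions and Future Work

We showed that the rate $\sqrt{d/T}$ is attainable for all linear systems of bounded norm under isotropic martingale noise. It remains open whether the lower order term $d\log d/T$ can be removed. Our guarantee is a worst-case one, and least squares converges faster on some systems. Unlike least squares, Algorithm 1 uses the shape of the noise covariance. Both algorithms also assume exact observations, which on explosive trajectories calls for precision that grows with $T$. Allowing the conditional covariance to vary over time is a natural next step.

## A Proof of Theorem 3.1

The proof uses Lemmas A.1–A.3, which are stated and proved after it. For a matrix $W$ divided into $q\times q$ blocks, write $\nu(W)=(\|W_{ii}\|_*)_i$.

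*Proof.* **Step 1: Absorbing the offsets.** Draw $\xi_0$ uniformly from $\{\pm1\}^q$, independently of everything else, and let $s$ be its first coordinate. The sequence $\xi_0,s\xi_1,\dots,s\xi_n$ is $K$-isotropic. Let $\xi$ now denote its stack, with blocks indexed $0,\dots,n$. Replace $(Z,G)$ by $(sZ,sG)$, which does not change $\|\Pi_ZG\|$.

For $b\in\mathbb R^p$ we then have $Zb=L_b\xi$, where $L_b$ is deterministic and linear in $b$. Block column $0$ of $L_b$ has the single nonzero column $(b^\top\mu_i)_i$. The remaining block columns form a lower triangular block Toeplitz matrix $T_b$. Its $(i,j)$ block is $b^\top\mathsf D$ for $i=j$ and $b^\top\mathsf C\mathsf A^{i-j-1}\mathsf B$ for $i>j$.

For a unit vector $a$ we have $Ga=\Gamma_a\xi$, where row $i$ of $\Gamma_a$ holds $a^\top\Gamma$ in block $i$ and zeros elsewhere. By G3,
$$
\Gamma_a\Gamma_a^\top=I,\qquad L_b\Gamma_a^\top=0.\tag{4}
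$$

**Step 2: Three quadratic forms.** The projection onto the row space of $[L_b,I]$ is
$$
P_b=\begin{bmatrix}N_b&V_b^\top\\V_b&I-H_b\end{bmatrix},
$$
where
$$
H_b=I-(I+L_bL_b^\top)^{-1},\qquad V_b=(I-H_b)L_b,\qquad N_b=L_b^\top V_b.
$$
By the singular value decomposition of $L_b$, these three matrices have operator norm at most $1$ and squared Frobenius norm at most $\operatorname{tr}H_b=\operatorname{tr}N_b$.

Put $\lambda=\bar d\log(2\bar d)+\log(1/\delta)$ and $m=\lceil c_1\lambda\rceil$, where $c_1$ is a large constant chosen below. Let $\mathcal B=\{b:\operatorname{tr}H_b\le m\}$. Define
$$
W^{(1)}=\Gamma_a^\top H_b\Gamma_a,\qquad W^{(2)}=\Gamma_a^\top V_b,
$$
and let $W^{(3)}$ be $N_b$ with its diagonal blocks of index at most $d$ set to zero. For fixed $a$, each of these is a $1$-Lipschitz function of $P_b$ in Frobenius norm. For $b\in\mathcal B$, each satisfies
$$
\|W\|\le1,\qquad\|W\|_F^2\le m,\qquad\|\nu(W)\|_\infty\le2,\qquad\|\nu(W)\|_2^2\le2m.\tag{5}
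$$
For $W^{(1)}$ and $W^{(2)}$, the bounds on $\nu$ hold because the diagonal blocks have rank at most one. For $W^{(3)}$ they follow from Lemma A.3 and $\operatorname{tr}N_b\le m$. The operator norm bound holds for $W^{(3)}$ because it is a difference of two matrices between $0$ and $I$. By (4) and Lemma A.3,
$$
\operatorname{tr}W^{(1)}\le m,\qquad\operatorname{tr}W^{(2)}=0,\qquad\operatorname{tr}W^{(3)}\ge\operatorname{tr}H_b-2d-1.\tag{6}
$$

**Step 3: Uniform concentration.** Let $\mathcal A$ be a $1/2$-net of the unit vectors $a$, of size at most $5^q$. We claim that, with probability at least $1-\delta$,
$$
|\xi^\top W\xi-\operatorname{tr}W|\le m/4\tag{7}
$$
for all three forms, all $a\in\mathcal A$ and all $b\in\mathcal B$.

For $j\ge0$, let $\mathcal N_j$ be a net of $\{P_b:b\in\mathcal B\}$ at scale $\eta_j=2^{-j}/\sqrt q$. Since $p,q\le m$, Lemma A.2 gives $\log|\mathcal N_j|\le22(j+1)\bar d\log(2m)$. Put
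$$
t_j=c_2(j+1)\big(\bar d\log(2m)+\log(1/\delta)\big).
$$
For each form and each $a\in\mathcal A$, apply Lemma A.1 as follows.

- At each point of $\mathcal N_0$, use $t=t_0$. By (5), the deviation is $\lesssim\sqrt{t_0m}+t_0$.
- For each pair in $\mathcal N_j\times\mathcal N_{j-1}$ at distance at most $3\eta_j$, use $t=t_j$ on the difference $W'$ of the two forms. Here $\|W'\|_F\le3\eta_j$ and $\|\nu(W')\|_2\le\sqrt q\,\|W'\|_F$, so the deviation is $\lesssim t_j2^{-j}$.

For a large absolute constant $c_2$, the failure probabilities sum to at most $\delta$. Telescoping along the nearest net points bounds the left side of (7) by $\lesssim\sqrt{t_0m}+t_0$. Finally,
$$
\bar d\log(2m)\le\bar d\log(2\bar d)+\bar d\log(2c_1)+\bar d\log(\lambda/\bar d)=O(\lambda\log c_1).
$$
Thus $t_0/m=O(c_1^{-1}\log c_1)$. Choosing $c_1$ large in terms of $K$ gives (7), and also $2d+1\le m/4$.

**Step 4: Rescaling.** Assume (7). Let $g=Ga$ and $y=Zb$, with $a\in\mathcal A$ and $b\in\mathcal B$. We have
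$$
\langle g,y\rangle=\langle H_bg,y\rangle+\xi^\top W^{(2)}\xi,\qquad\|H_bg\|^2\le\xi^\top W^{(1)}\xi.
$$
So (6) and (7) give
$$
|\langle g,y\rangle|\le\sqrt{2m}\,\|y\|+m/4.\tag{8}
$$
If $\operatorname{tr}H_b=m$, then also
$$
\|y\|^2\ge y^\top(I-H_b)y=\xi^\top N_b\xi\ge\xi^\top W^{(3)}\xi\ge m/2,
$$
and (8) yields
$$
|\langle g,y\rangle|\le2\sqrt m\,\|y\|.\tag{9}
$$

Now take any $b\in\mathbb R^p$. The function $t\mapsto\operatorname{tr}H_{tb}$ is continuous and vanishes at $0$. If it reaches $m$, then (9) holds for $b$ by homogeneity. Otherwise (8) holds for every $tb$, and dividing by $t\to\infty$ again gives (9). Hence $\|\Pi_ZGa\|\le2\sqrt m$ for all $a\in\mathcal A$, and $\|\Pi_ZG\|\le4\sqrt m$. ∎

**Lemma A.1 (Hanson–Wright for martingale differences).** *Let $\xi$ stack a $K$-isotropic sequence, let $W$ be a fixed matrix, and let $t\ge1$. With probability at least $1-6e^{-t}$,*
$$
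|\xi^\top W\xi-\operatorname{tr}W|\lesssim\sqrt t\,\big(\|W\|_F+\|\nu(W)\|_2\big)+t\big(\|W\|+\|\nu(W)\|_\infty\big).
$$

*Proof.* Symmetrizing $W$ increases none of these norms, so assume that $W$ is symmetric. The variables $\xi_i^\top W_{ii}\xi_i-\operatorname{tr}W_{ii}$ are martingale differences. Diagonalizing $W_{ii}$ shows that their conditional sub-exponential norms are $\lesssim\|W_{ii}\|_*$. Bernstein's inequality therefore handles the diagonal blocks.

Write the rest of $W$ as $S+S^\top$, with $S$ strictly block lower triangular. Then $\|S+S^\top\|\le2\|W\|$ and $f:=\|S\|_F\le\|W\|_F$. We may assume $f>0$. Put $\tau=f/\sqrt t$, and take the Cholesky factorization
$$
(I+S^\top S/\tau^2)^{-1}=FF^\top,
$$
where $F$ is lower triangular with positive diagonal. Then $F^\top F+(SF)^\top(SF)/\tau^2=I$, so $\|F\|\le1$ and $\|SF\|\le\tau$. Moreover,
$$
\|I-F\|_F^2\le2\sum_j(1-F_{jj})\le-2\sum_j\log F_{jj}=\log\det(I+S^\top S/\tau^2)\le t.
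$$

Split $S=S_1+S_2$, with $S_1=SF$ and $S_2=S(I-F)$. We have $\|S_2\|_*\le f\sqrt t$ and $\|S_2+S_2^\top\|\le2\|W\|+2\tau$. By (1),
$$
|\xi^\top(S_2+S_2^\top)\xi|\lesssim f\sqrt t+t\|W\|.
$$
The matrix $S_1$ is strictly block lower triangular, so $S_1\xi$ is predictable. By (1), $\|S_1\xi\|^2\le K^2(2f^2+3t\tau^2)=5K^2f^2$. Then (2) with $\theta=\sqrt t/f$ gives $|\xi^\top S_1\xi|\lesssim f\sqrt t$. The four bounds fail with total probability at most $6e^{-t}$. ∎

**Lemma A.2 (Covering).** *Let $b\mapsto L_b$ be any linear map from $\mathbb R^p$ to matrices with $n$ rows. Let $m\ge p$ be an integer and let $0<\eta\le1$. Then $\{P_b:\operatorname{tr}H_b\le m\}$ contains an $\eta$-net in Frobenius norm of size at most $(2m/\eta)^{11p}$.*

*Proof.* It suffices to bound the size $J$ of a finite $\eta$-separated subset. We map its points to nearly orthogonal vectors that lie largely in a space of small dimension.

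Let $\psi(L)$ be the vector of all minors of $L$, including the empty minor $1$. The Cauchy–Binet formula gives $\langle\psi(L),\psi(L')\rangle=\det(I+LL'^\top)$. For an integer $k\ge1$, put $\phi_b=\psi(L_b)^{\otimes k}$ and $\hat\phi_b=\phi_b/\|\phi_b\|$.

The matrix $O_b=(I+L_bL_b^\top)^{-1/2}[L_b,I]$ has orthonormal rows, and $\langle\hat\phi_b,\hat\phi_{b'}\rangle=\det(O_bO_{b'}^\top)^k$. Applying $x\le e^{x-1}$ to the squared singular values gives
$$
\det(O_bO_{b'}^\top)^2\le\exp\big(\operatorname{tr}(P_bP_{b'})-n\big)=\exp\big(-\|P_b-P_{b'}\|_F^2/2\big).
$$
So the Gram matrix of our $J$ unit vectors has norm at most $1+Je^{-k\eta^2/4}$.

Each coordinate of $\phi_b$ is a product of minors, and hence a homogeneous polynomial in $b$. Let $\phi_b^{(j)}$ collect the coordinates of degree $j$. Then
$$
\sum_j2^j\|\phi_b^{(j)}\|^2=\|\phi_{\sqrt2b}\|^2=\det(I+H_b)^k\|\phi_b\|^2\le e^{km}\|\phi_b\|^2.
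$$
Hence the degrees above $2km$ carry at most half of $\|\phi_b\|^2$. As $b$ varies, the truncations of $\phi_b$ to degree at most $2km$ span a space $\mathcal V$. Counting monomials gives $\dim\mathcal V\le(2km+1)^p$. The projection of each of our unit vectors onto $\mathcal V$ has squared norm at least $1/2$. Summing over the $J$ vectors,
$$
J/2\le(2km+1)^p\big(1+Je^{-k\eta^2/4}\big).
$$

Put $x=m/\eta^2$ and $k=\lceil100x^2\rceil$. Then $2km+1\le500x^3$, and
$$
k\eta^2/4\ge25mx\ge\log4+p\log(500x^3).
$$
Therefore $J\le4(500x^3)^p\le(2m/\eta)^{11p}$. ∎

**Lemma A.3.** *For the matrices $L_b$ of Step 1, the diagonal blocks of $N=N_b$ satisfy $\sum_{i\le d}\operatorname{tr}N_{ii}\le2d+1$, and $\operatorname{tr}N_{ii}\le2$ for $i>d$.*

*Proof.* If $n\le d$, the claim follows from $\operatorname{tr}N\le n$. So assume $n>d$. The first $d$ block columns of $T_b$ have rank at most $2d$, because their rows after the $d$-th factor through the state space $\mathbb R^d$. Block column $0$ adds at most one to the rank. The corresponding principal submatrix of $N$ thus has rank at most $2d+1$ and norm at most $1$. This proves the first claim.

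Let $N'=T_b^\top(I+T_bT_b^\top)^{-1}T_b$. Since $L_bL_b^\top\succeq T_bT_b^\top$, we have $N_{ii}\preceq N'_{ii}$ for $i\ge1$. The same rank argument gives $\sum_{i=1}^d\operatorname{tr}N'_{ii}\le2d$. It now suffices to show that $N'_{ii}$ is nonincreasing in $i$.

For $v\in\mathbb R^q$,
$$
v^\top N'_{ii}v=\max_{w\in\mathbb R^n}\Big\{2\langle(T_b^\top w)_i,v\rangle-\|w\|^2-\|T_b^\top w\|^2\Big\}.
$$
Let $w'=(w_2,\dots,w_n,0)$. The Toeplitz structure gives $(T_b^\top w')_j=(T_b^\top w)_{j+1}$ for $j<n$, and $(T_b^\top w')_n=0$. So the objective at $(i,w')$ is at least the objective at $(i+1,w)$. Hence $N'_{ii}\succeq N'_{i+1,i+1}$. ∎

## B Proof of Theorem 4.1

*Proof.* Rescaling the data does not change $\hat A$, so take $\sigma=1$. Write
$$
M=\|A\|,\qquad v=d+\log(1/\delta),\qquad\alpha=\sqrt{v/T}+d\log(2d)/T.
$$
We intersect a bounded number of events, each of probability at least $1-\delta$. Rescaling $\delta$ then changes only the constants.

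**Step 1: The instruments.** Let $\xi_i=(\varepsilon_{3i-2},\varepsilon_{3i-1},\varepsilon_{3i})$ and $\mathsf B=[A^2,A,I]$, so that $x_{3i}=A^3x_{3i-3}+\mathsf B\xi_i$. The rows of $Z$ satisfy G2 with
$$
\mathsf A=A^3,\qquad\mathsf C=\begin{bmatrix}I\\A^3\end{bmatrix},\qquad\mathsf D=\begin{bmatrix}0\\\mathsf B\end{bmatrix},
$$
and with offsets determined by $x_0$. Define
$$
J=\begin{bmatrix}I&-A^\top&0\\0&I&-A^\top\end{bmatrix},\qquad 
Q=JJ^\top=\begin{bmatrix}I+A^\top A&-A^\top\\-A&I+A^\top A\end{bmatrix}.
$$
Then $Q\succ0$, $\|Q\|\le(1+M)^2$ and $\mathsf BJ^\top=0$. So $\Gamma=Q^{-1/2}J$ satisfies G3.

**Step 2: The residual covariance.** Substituting $\varepsilon_t=x_t-Ax_{t-1}$ gives
$$
J\xi_i=Q\begin{bmatrix}x_{3i-2}\\x_{3i-1}\end{bmatrix}-\begin{bmatrix}Ax_{3i-3}\\A^\top x_{3i}\end{bmatrix}.
$$
The last vector is a fixed linear function of row $i$ of $Z$. Therefore $(I-\Pi_Z)Y=(I-\Pi_Z)GQ^{-1/2}$, and
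$$
Q^{1/2}SQ^{1/2}=\frac1nG^\top G-\frac1nG^\top\Pi_ZG.
$$
By (3) and Theorem 3.1, $\|Q^{1/2}SQ^{1/2}-I\|\lesssim\alpha$. This norm is at most $1/2$ when $c_0$ is large. Thus $S$ is invertible and $\|S^{-1}-Q\|\lesssim(1+M)^2\alpha$.

**Step 3: The scale.** Since $Q_{21}=-A$, Lemma B.1 gives
$$
\|\hat A-A\|\le\hat\sigma^2\|S^{-1}-Q\|+M|\hat\sigma^2-1|\lesssim(1+M)^2\alpha.\qquad∎
$$

**Lemma B.1.** *In the setting above, with probability at least $1-\delta$, we have $\hat\sigma^2\le2$ and $|\hat\sigma^2-1|\lesssim(1+M)\sqrt{v/T}$.*

*Proof.* Let $\mathcal E$ have rows $\varepsilon_1^\top,\dots,\varepsilon_T^\top$, so that $T\hat\sigma^2=\|(I-\Pi_X)\mathcal E\|^2$. We work on the event that (3) holds for the first $T$ noise vectors and for the first $T-1$. This gives $\hat\sigma^2-1\lesssim\sqrt{v/T}$, and in particular $\hat\sigma^2\le2$.

For the lower bound, let $y$ be the longest column of $X$. We first confine $\|y\|$ to a deterministic range. Since
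$$
d\le\sum_{t<T}\|\varepsilon_t\|^2\le(1+M)^2\|X\|_F^2,
$$
we have $\|y\|\ge1/(1+M)$. Also $\|\mathcal E\|_F^2\le2dT$, so each column of $X$ is within $2T^2(1+M)^T$ of its noiseless value. For each possible column index, $\|y\|$ therefore lies in one of $O(T\log(2+M))$ deterministic intervals $[r,2r]$.

The entries of each column of $X$ are predictable. Apply (2) with $\theta=\sqrt t/r$ to each column, each interval, and each direction in a $1/2$-net of the unit sphere of $\mathbb R^d$. A union bound with $t=O(v+\log T+M)$ gives
$$
\|\mathcal E^\top y\|^2\lesssim(v+\log T+M)\|y\|^2.
$$

Let the columns of $O$ be an orthonormal basis of the column space of $X$. Either $O^\top\mathcal E$ has a nontrivial kernel, or it is square and has the same least singular value as its transpose. In both cases some unit vector $a$ satisfies $\|\Pi_X\mathcal Ea\|\le\|\mathcal E^\top y\|/\|y\|$. Since $T\hat\sigma^2\ge\|\mathcal Ea\|^2-\|\Pi_X\mathcal Ea\|^2$, we conclude that
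$$
1-\hat\sigma^2\lesssim\sqrt{v/T}+\frac{v+\log T+M}T\lesssim(1+M)\sqrt{v/T}.\qquad∎
$$

## C Proof of Theorem 5.1

*Proof.* As before, we intersect a bounded number of events.

**Step 1: The instruments.** Let $\xi_i=(u_i^-,u_i^0,u_i^+)$. Up to deterministic offsets, the states at the window boundaries follow G2 with
$$
\mathsf A=A^h,\qquad\mathsf B=[A^{\ell+k}\mathcal C_\ell,\ A^\ell\mathcal C_k,\ \mathcal C_\ell].
$$
Let $Z=[Y^-,\ Y^0-U^0\Theta^\top]$. Its $i$-th row is an affine function of $u_i^-$ and of the initial state of window $i$. By P3, the matrix
$$
\Gamma=(I+R^\top R)^{-1/2}[0,\ I,\ -R^\top]
$$
satisfies G3. Theorem 3.1 gives $\|\Pi_ZG\|\lesssim\sqrt\lambda$.

The $i$-th row of $E$ is an affine function of $u_i^-$ alone. A second application of Theorem 3.1, with zero state matrices and instruments $(u_i^0,u_i^+)$, gives $\|U^\top E\|\lesssim\sqrt\lambda\,\|E\|$.

By (3), $\|U^\top U-nI\|\lesssim\sqrt{n\lambda}$. The matrix $G$ equals $U$ times a matrix with orthonormal columns, and so
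$$
\|G^\top U^0-n(I+R^\top R)^{-1/2}\|\lesssim\sqrt{n\lambda}.
$$
Since $n\ge c_0\kappa^2\lambda$, we obtain $\sigma_{\min}(G^\top U^0)\ge n/(2\kappa)$ and $\|U^0\|\le2\sqrt n$.

**Step 2: The fitted residual.** Let $\Omega=\lambda I+UU^\top$ and $\hat E=Y^0-Y^-\hat F^\top-U^0\hat\Theta^\top$. The normal equations give $\hat E^\top\Omega\hat E\preceq E^\top\Omega E$. By Step 1,
$$
\|\hat E\|\lesssim\|E\|,\qquad\|G^\top\hat E\|\le\|U^\top\hat E\|\lesssim\sqrt\lambda\,\|E\|.
$$

**Step 3: The error.** Put $\Delta=(\hat\Theta-\Theta)^\top$. The columns of
$$
\hat E+U^0\Delta=Y^0-U^0\Theta^\top-Y^-\hat F^\top
$$
lie in the column space of $Z$. Hence
$$
\frac n{2\kappa}\|\Delta\|\le\|G^\top U^0\Delta\|\le\|\Pi_ZG\|\,\|\hat E+U^0\Delta\|+\|G^\top\hat E\|\lesssim\sqrt\lambda\,\|E\|+\sqrt{n\lambda}\,\|\Delta\|.
$$
For large $c_0$, the last term can be absorbed into the left side. This leaves $\|\Delta\|\lesssim\kappa\sqrt\lambda\,\|E\|/n=\kappa\sigma_e\sqrt{\lambda/n}$. ∎
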